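# Exact Neighbor Graphs and Local Outlier Factors for Data Streams in Doubling Metrics: Tight Bounds from Record Lifetimes

Claude

*Autonomous unpublished manuscript*

***Abstract*. The O(N log N) bound for incremental LOF (Local Outlier Factor) assumes an index that answers exact neighbor queries in logarithmic time. No such dynamic index is known even in three dimensions. This paper shows that insertion-only streams and sliding windows do not need one. For records in a metric of bounded doubling dimension, with distances between simultaneously stored records in [1, Δ], a deterministic algorithm maintains the exact k-nearest-neighbor graph and all LOF values of such streams with O(k log Δ) distance evaluations and O(k² log Δ) time per update, amortized. For arbitrary insertions and deletions, O(W) evaluations suffice, where W is the optimum of an interval scheduling problem on the lifetimes of the records. This is optimal for every update schedule: if Δ ≥ 64n², where n is the largest database size, maintaining the graph through a distance oracle requires Ω(W) evaluations in the worst case, even with randomization and knowledge of the schedule. The lower bound also holds for LOF values alone when the database, once filled, stays sufficiently large. A conditional lower bound covers Euclidean algorithms that read coordinates, as the dimension grows.**

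## I. INTRODUCTION

A system that monitors network connections, transactions or sensors has to judge each record when it arrives. It also has to revise earlier judgments as new records appear and old ones expire. Density-based detectors do both by comparing a record with its nearest neighbors. Their running time is therefore governed by one question: what does it cost to keep every record's nearest neighbors up to date?

Pokrajac, Lazarevic and Latecki [1] asked for an incremental version of LOF [2] that agrees with the static algorithm after every update and costs about as much as one static run. They showed that an update changes few scores in fixed dimension. Their O(N log N) bound for N records, however, assumes that exact neighbor queries, reverse neighbor queries and index updates take logarithmic time [1, Corollaries 4 and 5]. In dimension three and above, the known worst-case bounds for such indexes are polynomial in the database size. In a general metric of bounded doubling dimension, one exact query can require a linear scan.

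A stream differs from an arbitrary sequence of queries because each query remains in the database for a while. A search is expensive only if it starts in a nearly empty region, and the record that caused it then helps to fill that region. The cost should thus depend on how long records stay.

In this paper we determine that dependence. Assume bounded doubling dimension and distances in [1, Δ] between simultaneously stored records, and put m = k⌈log₂Δ⌉. Weight each record by the number of records whose lifetimes meet its own. Let W be the largest total weight of a set of records of which at most m are stored at any time. We prove the following.

1. An online deterministic algorithm maintains the exact neighbor graph and all LOF values with O(W) distance evaluations (Theorem 2).
2. For **every** schedule of insertions and deletions with database size at most n, and every Δ ≥ 64n², maintaining the graph through a distance oracle requires Ω(W) evaluations on some placement of the records (Theorem 3). Under a mild condition on the database size, so does maintaining only the scores.
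3. Insertion-only streams and sliding windows have W ≤ 2mN. For fixed k, fixed dimension and polynomially bounded Δ, the amortized update time is O(log n) (Corollary 1). This gives the bound sought in [1] with no assumption on an index, a distribution or an arrival order.
4. Under the Orthogonal Vectors Hypothesis, Euclidean coordinates do not allow a smaller exponent of W in all dimensions, for efficiently constructible schedules with polynomially superlinear W (Theorem 4). Nor can the restriction on Δ be dropped, even without deletions (Theorem 5).

To our knowledge, no polylogarithmic amortized bound was known for the exact neighbor graph of a worst-case sliding window in dimension three or more, even for polynomially bounded integer coordinates.

## II. BACKGROUND

Earlier work on neighbor graphs falls into four groups.

1. *Static algorithms.* In fixed Euclidean dimension, all nearest neighbors can be found in O(n log n) time [3, 4, 5]. For doubling metrics, Har-Peled and Mendel [6] observed that the problem can need quadratically many distances when the spread is unbounded, and that a factor logarithmic in the spread suffices otherwise. This is the closest precursor of our results. Counting searches scale by scale, and hiding one short distance among nearly equal ones, are ideas from this static literature.
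2. *Exact dynamic indexes.* Polylogarithmic bounds are known in the plane [7, 8], and polynomial bounds in higher dimensions [9].
3. *Indexes with stronger assumptions or weaker answers.* Fast exact search is possible when the expansion constant is bounded [10, 11], a condition that fails for an isolated record near a large cluster. Bounded doubling dimension alone permits fast approximate search [12, 13].
4. *Streaming detectors.* Successors of [1] save memory or time by giving up exact scores [14, 15].

Gan and Tao [16] separated insertions from general updates for a different problem, density-based clustering. Registering a monitored ball in the cells of an index is a standard technique in continuous query processing [17]. Our requirement of optimality for each schedule, against the worst placement of its records, follows the notion of universal optimality for graph algorithms [18].

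We recall LOF. For a record q in a database S, let kNN(q) be its k nearest other records, or all other records if there are fewer. Ties are broken by order of arrival, whereas [1, 2] include all tied records. The *neighbor graph* has an edge from q to each p ∈ kNN(q), labeled with d(q,p). When |S| > k, let r(q) be the distance to the k-th neighbor, and define

$$lrd(q)=\frac{k}{\sum_{p\in kNN(q)}\max\{d(q,p),\,r(p)\}},\qquad LOF(q)=\frac{\sum_{p\in kNN(q)}lrd(p)}{k\cdot lrd(q)}. \tag{1}$$

Two ways of applying static LOF to a stream, both discussed in [1], serve as benchmarks. "Iterated" LOF recomputes everything after each update. "Periodic" LOF examines only occasional snapshots. Our algorithm gives the answers of the first, and Corollary 2 bounds its cost in terms of the second.

## III. METHODOLOGY

We want an algorithm that is exact after every update and that adapts to the lifetimes of the records without being told them.

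Records lie in a metric space with *doubling constant* λ: every ball is covered by λ balls of half the radius. In ℝ^D we have λ = 2^{O(D)}. Constants in upper bounds are polynomial in λ. Simultaneously stored records have distances in [1, Δ], for a known Δ ≥ 2. A distance evaluation or an arithmetic operation takes unit time. Put

$$h=\lceil\log_2\Delta\rceil,\qquad m=kh.$$

**Definition 1.** The database starts empty and receives one insertion or deletion per time step. Let S_t be the set of *live* records after step t. The *lifetime* of q is the interval I_q = {t : q ∈ S_t}, and the *schedule* is the family of lifetimes. Two records *coexist* if their lifetimes meet. We write N for the number of records and n = max_t |S_t|.

**Definition 2.** The *weight* w(q) is the number of records that coexist with q, including q. The *depth* of a set Q of records is max_t |Q ∩ S_t|. For an integer j ≥ 1, let

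$$W_j=\max\Big\{\sum_{q\in Q}w(q)\;:\;Q\text{ has depth at most }j\Big\}. \tag{2}$$

The *load* of the schedule is W = W_m.

A *chain* is a set of records with disjoint lifetimes. Greedy interval coloring splits a set of depth j into j chains, so W₁ ≤ W ≤ mW₁.

### A. The incremental algorithm

The algorithm uses a variant of the usual hierarchy of nets [6, 12]. At each level i = 0, …, h, the live records are partitioned into *cells*. Some pairs of cells at the same level are *adjacent*, and every cell is adjacent to itself.

**Lemma 1.** The cells can be maintained in O(h) time per update so that:

(a) a record keeps the same h+1 cells throughout its life;

(b) every cell has an explicit list of its O(1) adjacent cells;

(c) if d(p,q) ≤ 7·2^i, then the level-i cells of p and q are adjacent;

(d) if these cells are adjacent, then d(p,q) ≤ 15·2^i.

*Proof.* Each cell has a fixed *center*, a copy of a record that may since have been deleted. We maintain three invariants:

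- Centers at level i are at least 2^i apart.
- A record is at distance less than 1 from the center of its level-0 cell.
- Each level-(i−1) cell is contained in a parent cell at level i, and their centers are less than 2^i apart.

A record is therefore within 2^{i+1} of its level-i center. Declare two level-i cells adjacent if their centers are within 11·2^i. Then (c) and (d) follow from the triangle inequality. By the doubling property, each cell has O(1) adjacent cells and O(1) children. The centers at level h are within 5·2^h of one another, so there are O(1) of them.

To insert x, compute for i = h, …, 0 the set A_i of level-i cells with centers within 11·2^i of x. Each A_i has size O(1). Every member of A_{i−1} has its parent in A_i, because 11·2^{i−1} + 2^i ≤ 11·2^i. The computation therefore takes O(h) time.

Let j be the lowest level that has a center at distance less than 2^j from x, with j = h+1 if there is none. Create nested cells centered at x on levels 0, …, j−1. If j ≤ h, place them, and x, in a level-j cell with such a center, and add x to its ancestors. The invariants are preserved, and A_i supplies the adjacencies of the new level-i cell.

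To delete x, remove it from its h+1 cells and discard those that become empty. □

Every live record q has a *radius* R(q) ∈ {1, 2, 4, …, 2^h} and a *watch list*

$$L(q)=\{p\in S\setminus\{q\}:\ d(q,p)\le R(q)\},$$

stored with the distances. The radius doubles when the list has fewer than k members. **It never decreases.** A record may thus watch far more than k others, but it does not have to rediscover them when its neighbors expire.

Each level-i cell also lists its records of radius exactly 2^i. For a record x, let C(x) consist of the live records q ≠ x such that, with R(q) = 2^i, the level-i cells of q and x are adjacent. This set can be enumerated in O(h + |C(x)|) time. By Lemma 1,

$$d(q,x)\le 7R(q)\ \Longrightarrow\ q\in C(x)\ \Longrightarrow\ d(q,x)\le 15R(q). \tag{3}$$

Every record keeps pointers to its occurrences in watch lists. The update procedures are given in Fig. 1.

```
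Scan(q)                              // R(q) = 2^i
  visit the other records in the level-i cells adjacent to that of q
  evaluate d(q,p) for each visited p not already in L(q)
  rebuild L(q) from the visited records within R(q) of q

Grow(q)
  while |L(q)| < k and R(q) < 2^h:  double R(q); Scan(q)

Insert(x)
  add x to the cells; compute C = C(x)
  for q in C:  evaluate d(q,x); if d(q,x) <= R(q), add x to L(q)
  R(x) = 1; L(x) = empty; Scan(x); Grow(x)
  if |S| > k:  recompute lrd, and then LOF, for x and all of C

Delete(x)
  compute C = C(x)
  remove x from the cells and all watch lists; discard L(x)
  for q in C:  Grow(q)
  if |S| > k:  recompute lrd, and then LOF, for all of C
```

Fig. 1. Insertion and deletion.

**Theorem 1.** After every update, kNN(q) ⊆ L(q) for each live q. If |S| > k, all stored lrd and LOF values equal those given by (1).

*Proof.* By Lemma 1(c) and (3), the watch lists always agree with their definition. After an update, either |L(q)| ≥ k, or R(q) = 2^h and L(q) contains every other live record. This proves the first claim. It also shows that r(q) ≤ R(q) whenever |S| > k.

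For the scores, let S and S ∪ {x} be the databases on the two sides of an update. If |S| ≤ k, scores are needed only when an insertion brings the size to k+1. All old radii then equal 2^h, so every score is recomputed.

Suppose |S| > k, and let r refer to S. Take q ∈ S outside C. Its radius is unchanged, and (3) gives d(q,x) > 7r(q). The ball of radius r(q) about q contains at least k+1 records, so r(y) ≤ d(y,q) + r(q) for every y ∈ S. Consequently, any y reachable from q in at most two edges satisfies d(q,y) ≤ 3r(q) and r(y) ≤ 4r(q). For such y we have d(y,x) > 4r(q) ≥ r(y), so kNN(y) is unaffected by x. These neighbor sets determine lrd(q) and LOF(q), which are therefore unchanged. All other values are recomputed. □

### B. Computational efficiency

**Theorem 2.** On every schedule, the algorithm uses O(W + Nh) distance evaluations and O(nm) space. It maintains the neighbor graph in total time O((W + Nm) log 2n), and all LOF values in additional time O(Nmk). A variant maintains both with O(W) distance evaluations.

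We first identify the pairs of records on which the algorithm spends its effort. Lemma 2 constrains these pairs geometrically, and Lemmas 3 and 4 turn the constraint into a bound by W.

**Definition 3.** A record q *sees* a record p ≠ q *at time t* if both belong to S_t and d(q,p) ≤ 15R(q), where R(q) is taken after step t. Let E be the set of ordered pairs (q,p) such that q sees p at some time.

**Lemma 2.** Put c = 4λ⁶. For every record p, the set {q : (q,p) ∈ E} has depth at most cm.

*Proof.* Fix a time t and a level i. Consider the records q ∈ S_t with (q,p) ∈ E whose *final* radius, at the end of their life, is 2^i. They lie within 15·2^i of p. Six halvings cover this ball by λ⁶ sets of diameter less than 2^{i−1}. Let X consist of the records under consideration in one of these sets. We claim that |X| ≤ 2k.

If i = 0, then |X| ≤ 1, because live records are at least 1 apart. Let i ≥ 1. Each q ∈ X has a time t_q ∈ I_q at which its radius doubled from 2^{i−1} to 2^i. At that time, at most k live records, including q, were within 2^{i−1} of q. Hence

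$$|X\cap S_{t_q}|\le k\qquad\text{for every }q\in X. \tag{4}$$

Among the members with t_q ≤ t, choose q with the latest t_q. Any other such member q′ is live at both t_{q′} and t, and t_{q′} ≤ t_q ≤ t. It is therefore live at t_q. By (4), there are at most k such members. Choosing the earliest t_q shows in the same way that at most k members have t_q > t. This proves the claim.

Summing over the covering sets and the levels gives 2kλ⁶(h+1) ≤ cm. □

**Lemma 3.** Suppose that numbers x_q ∈ [0,1] satisfy Σ_{q∈S_t} x_q ≤ j for all t. Then Σ_q x_q w(q) ≤ W_j. In particular,

$$\sum_q\min\{w(q),j\}\le W_j. \tag{5}$$

*Proof.* The incidence matrix of times and lifetimes has consecutive ones in each column, so it is totally unimodular [19]. The linear program therefore has a 0–1 optimum, whose value is W_j. For (5), take x_q = min{1, j/w(q)}. This choice is feasible because w(q) ≥ |S_t| for q ∈ S_t. □

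**Lemma 4.** |E| ≤ 3cW.

*Proof.* For (q,p) ∈ E, either I_q contains an endpoint of I_p, or I_q ⊂ I_p.

Fix p. Lemma 2, applied at the two endpoints of I_p, bounds the number of pairs of the first kind by min{w(p), 2cm}. By (5), there are at most 2cW such pairs in total.

Let b_q count the remaining pairs with first entry q, so that b_q ≤ w(q). If q ∈ S_t, every p counted by b_q also lies in S_t. Lemma 2 gives

$$\sum_{q\in S_t}b_q\le cm\,|S_t|.$$

Since w(q) ≥ |S_t| for q ∈ S_t, the numbers x_q = b_q/(c·w(q)) satisfy the hypothesis of Lemma 3 with j = m. Thus Σ_q b_q ≤ cW. □

*Proof of Theorem 2.* The cells cost O(Nh) evaluations. Every other evaluation is made for the list of a record q, against a record p that q sees at the end of that step. It is made at most once on the arrival of p. A scan at radius R makes it only if d(q,p)/15 ≤ R < 2d(q,p), because records within R/2 of q are already on the list. At most five powers of two lie in this range, and q scans at each radius at most once. The total is at most

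$$6|E|+O(Nh)=O(W+Nh). \tag{6}$$

When a scan begins, the list has fewer than k members. Each record scans at most h+1 times. Thus all scans, list insertions and list removals together take O(|E| + Nm) list operations. Store each list in a balanced search tree with ranks, ordered by distance and then by arrival. An operation costs O(log 2n). Changes to the graph are found by reading the k-th entry before and after an operation, or the first k entries after a scan.

By (3) and Lemma 2, |C(x)| ≤ cm. Once the neighbor sets have been read, recomputing the scores takes O(mk) time per update and uses only stored distances. Lemma 2 also shows that each live record belongs to at most cm lists, which gives the space bound.

It remains to remove the term Nh, which matters only for very small databases. Call a time *small* if |S_t| ≤ h. At small times, the variant computes its output from a table of all distances between live records. A table entry is retained while both its records are live. Charge each entry to the younger record q. Every record charged to q was live at the first small time in I_q, so q is charged at most min{h, w(q)} times. By (5), the table costs at most W evaluations.

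The variant passes a record to the algorithm of Fig. 1 at the first time in its life that is not small, and later passes its deletion. At times that are not small, that algorithm holds the entire database and supplies the output. Each of the N′ records passed has weight greater than h, so N′h ≤ W by (5).

Weights in the resulting schedule are no larger than before. A set of depth at most m in it also has depth at most m in the original schedule, because each S_t either occurs in it or has at most h ≤ m records. Its load is therefore at most W, and (6) gives O(W) evaluations. □

**Corollary 1 (sliding windows).** Suppose every deletion removes the oldest live record. This includes insertion-only streams and windows defined by count or by time. Then W ≤ 2mN. The amortized cost of an update is O(k log Δ) evaluations, O(k log(2k) log Δ) time for the graph, and O(k² log Δ) time including all scores.

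*Proof.* If p and q coexist, then I_q contains an endpoint of I_p: the last if p is older, and the first otherwise. Each of the 2N endpoints lies in at most m lifetimes of a set of depth at most m. Hence W ≤ 2mN.

It remains to reduce the cost of a list operation to O(log 2k). Keep cells and watch lists in order of arrival. A scan then merges O(1) ordered lists, and between scans a watch list is a queue.

We use the standard two-stack technique [20]. Split the queue into an old part and a young part. New members join the young part, whose k nearest members are kept in a balanced tree. When a removal finds the old part empty, the young part becomes the old part. Process it from youngest to oldest, maintaining its k nearest members in a second tree and logging the O(1) changes made at each step. A removal undoes the last logged step.

A third tree, with ranks, holds the union of the other two. It has at most 2k members and contains the k nearest members of the queue. Each queue member causes O(1) operations on these trees. □

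In particular, for fixed k and D, and distinct points of ℤ^D with O(log N)-bit coordinates, N insertions take O(N log N) time in total.

**Corollary 2 (iterated versus periodic LOF).** Let T be any set of times such that each record is live at some time in T. Then

$$W\le m\Big(2N+\sum_{t\in T}|S_t|\Big)\le 3m\sum_{t\in T}|S_t|.$$

If every deleted record stays for at least ℓ steps, then W ≤ mN(3 + 2n/ℓ).

*Proof.* For each q, choose t ∈ T ∩ I_q. A record coexisting with q either has an endpoint of its lifetime in I_q or belongs to S_t. When we sum over a set of depth at most m, each endpoint and each t ∈ T is used at most m times. Also N ≤ Σ_{t∈T}|S_t|. For the last claim, let T consist of the multiples of ℓ and the final time. There are at most 2N steps. □

Thus exact answers at all times cost O(m) evaluations per record read by *any* periodic scheme that examines every record at least once.

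**Corollary 3 (random forgetting).** Suppose at most N records are inserted, each chosen arbitrarily on the basis of the past. Suppose that, conditionally on the past, a deletion removes any given live record with probability at most α/|S|, where α ≥ 1. Then the expected number of evaluations is O(αmN).

*Proof.* Let E_t consist of the pairs (q,p) such that q sees p at time t. Lemma 2 gives |E_t| ≤ cm|S_t|. Since radii never decrease, a pair leaves E_t only when one of its records is deleted. Deleting x removes at most cm pairs with second entry x. In expectation it removes at most α|E_t|/|S_t| ≤ αcm pairs with first entry x. At most cmN pairs remain at the end. The expected size of E is thus at most (2+α)cmN, and the left side of (6) gives the result. □

## IV. LOWER BOUNDS

We now show that W measures the difficulty of the problem itself. Subsection A treats algorithms that access records through distances. Subsections B and C treat algorithms that read Euclidean coordinates.

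### A. Optimality for every schedule

Here an algorithm knows the whole schedule and may ask an oracle for the distance between any two records at any moment. It may be randomized, and its output at each time must be correct with probability at least 2/3. We disregard records that coexist with no other record, since they require no distances. Thus w(q) ≥ 2 for all q.

Call a schedule *full* if any two coexisting records are both live at some time when |S_t| > 2m. This holds whenever the database exceeds 2m records before the first deletion and stays above that size.

**Theorem 3.** Fix any schedule, any k ≥ 1 and any Δ ≥ 64n². There is a metric on the records, with doubling constant at most 4 and coexisting records at distances in [1, Δ], with the following properties.

(a) Every algorithm that maintains the neighbor graph on all such metrics makes at least W/48 evaluations on this one, in expectation.

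(b) If the schedule is full, the same holds for algorithms that maintain only the exact LOF values.

*Proof.* Put b = ⌈log₂n⌉, J = h − b − 2 and k′ = ⌈k/2⌉. The assumption on Δ gives J ≥ h/2.

*Groups.* Split a set attaining W into m chains and keep the k′J ≥ m/4 heaviest. Their union Q has weight at least W/4. Bundle these chains into groups 1, …, J, with k′ chains in each. All other records form group 0. Write g(x) for the group of x. Each positive group has at most k′ live records at any time.

*The metrics.* Color the records with n colors so that coexisting records have different colors. Give each record a binary string consisting of its b-bit color followed by a unique identifier of ⌈log₂N⌉ bits. For x ≠ y, let j(x,y) ≥ 1 be the first position where their strings differ, and put

$$u(x,y)=\begin{cases}2^{\,b-j(x,y)}&\text{if }g(x)=g(y),\\[2pt] 2^{\,b+\max\{g(x),g(y)\}}&\text{otherwise.}\end{cases}$$

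This is an ultrametric. Each u-ball is covered by two u-balls of half the radius, obtained by splitting on the next bit or by separating its highest group from the rest. The nonzero values of u are powers of two, each at least η = 2^{−⌈log₂N⌉}.

For any numbers ε_{xy} ∈ [0,η) indexed by unordered pairs, set d(x,y) = u(x,y) + ε_{xy}. This is a metric, since for distinct x, y, z,

$$d(x,y)<\max\{u(x,z),u(z,y)\}+\eta\le u(x,z)+u(z,y).$$

We have u ≤ d < 2u, so its doubling constant is at most 4. Coexisting records satisfy 1 ≤ d < 2^{b+J+1} < Δ. Moreover, a smaller value of u always gives a smaller value of d. The hard metric d* is obtained from any choice of distinct positive perturbations. Let ε* be the smallest of them.

*Necessary pairs.* Call a pair *necessary* if changing only its perturbation in d* can change the correct output at some time. Suppose the algorithm evaluates this pair on d* with probability π. With the same random bits, its runs on the two metrics agree unless it evaluates the pair. On d*, it therefore gives the answer for the other metric with probability at least 2/3 − π. This is an error, so π ≥ 1/3. It suffices to find W/16 necessary pairs.

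*Part (a).* Take distinct coexisting records q and p with g(q) ≥ max{1, g(p)}. Lower ε_{qp} to a value in [0, ε*). Any record closer to q than p then belongs to the group of q. Whenever both are live, p consequently has rank at most k′ among the neighbors of q. The edge from q to p and its changed length appear in the output, so the pair is necessary. This covers every coexisting pair with a member in Q, and the number of such pairs is at least

$$\tfrac12\sum_{q\in Q}(w(q)-1)\ \ge\ \tfrac14\sum_{q\in Q}w(q)\ \ge\ W/16.$$

*Part (b).* We use only the pairs with g(q) > g(p). A member of Q coexists with at most k′−1 older members of its own group. Fullness gives w(q) > 2m ≥ 2k, and 2k′−1 ≤ k. The number of pairs used is therefore at least

$$\sum_{q\in Q}\Big(\frac{w(q)-1}{2}-(k'-1)\Big)\ \ge\ \sum_{q\in Q}\frac{w(q)-k}{2}\ \ge\ W/16.$$

Fix such a pair and a time when both are live and |S_t| > 2m. Group 0 has more than m ≥ k live records. Hence all neighbors of p lie in groups numbered at most g(p). In particular, q ∉ kNN(p) and r(p) < d(q,p).

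Let ε_{qp} increase through [0, ε*). The order of all distances stays fixed, and so do the neighbor sets. The edge from q to p is present, and it is the only edge whose length varies. Thus r(y) is constant for y ≠ q, and lrd(q) strictly decreases.

For y ∈ kNN(q), the value lrd(y) can vary only if r(q) varies and q ∈ kNN(y). If k ≥ 2, then p has rank at most k′ < k, so r(q) is constant. If k = 1, then y = p and q ∉ kNN(y). In both cases lrd(y) is constant.

By (1), LOF(q) strictly increases. Some value of ε_{qp} therefore gives a score different from that in d*, and the pair is necessary. □

**Corollary 4.** For every fixed λ ≥ 4, every schedule and every Δ ≥ 64n², the optimal worst-case number of distance evaluations for maintaining the neighbor graph is Θ(W). Neither randomization nor knowledge of the schedule saves more than a constant factor. Under the same conditions, exact LOF on a full sliding window takes Θ(k log Δ) evaluations per record.

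*Proof.* Combine Theorems 2 and 3. For a full sliding window, (5) and Corollary 1 give mN ≤ W ≤ 2mN. □

Corollary 3 is consistent with this result, because its records are placed without knowledge of future deletions.

### B. Euclidean records

The Orthogonal Vectors Hypothesis (OVH) states that for every δ > 0 there is a constant C such that an orthogonal pair between two sets of N Boolean vectors of dimension C log N cannot be detected in O(N^{2−δ}) time. It follows from the Strong Exponential Time Hypothesis. In this subsection and the next, algorithms are deterministic and run on a word RAM with O(log N)-bit words.

We use a theorem of Chen [21]: *under OVH, in some dimension D = 2^{O(log\* N)}, neither bichromatic Euclidean closest pair nor maximum inner product can be solved in O(N^{2−δ}) time, for any δ > 0, on two sets of N integer vectors with O(log N)-bit entries.* In this dimension, 2^{O(D)} = N^{o(1)}. Saha, Xu and Ye [22] have extended the hardness to every efficiently constructible unbounded dimension, but we do not need this extension.

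For fixed k and O(log N)-bit integer coordinates, Theorem 2 gives time 2^{O(D)}W₁ log²N, since W ≤ mW₁ and N ≤ W₁. If W₁ = N^{1+o(1)}, the exponent is trivially optimal. The next theorem treats larger loads.

**Theorem 4.** Assume OVH, and fix k ≥ 1 and γ, ε > 0. Let σ_N be any family of schedules with N records, constructible in N^{1+o(1)} time, such that W₁ ≥ N^{1+γ} for all large N. No algorithm reports all changes of the neighbor graph along σ_N in time 2^{O(D)}W₁^{1−ε} for all D and all records in ℤ^D with O(log N)-bit coordinates.

*Proof.* Let A and B be an instance of bichromatic closest pair in Chen's dimension. We may assume that the 2N points are distinct: a common point settles the instance, and repetitions within a set can be replaced by remote points.

Compute a chain Q attaining W₁ for σ_N by weighted interval scheduling, in O(N log N) time. Each record outside Q coexists with a run of consecutive members of Q. Sort the lengths of these runs as s₁ ≥ s₂ ≥ ⋯. Their sum is W₁ − |Q| ≥ W₁/2 for large N. Comparison with the harmonic series gives an index a such that, for s = s_a,

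$$a\,s\ \ge\ \frac{W_1}{2(1+\ln N)}.$$

Let P consist of the a records with the longest runs.

Cover A by ⌈N/a⌉ subsets of size a, and B by ⌈N/s⌉ subsets of size s. For each pair of subsets A′ and B′, run the algorithm on σ_N with the following placement:

- The records of P occupy the points of A′.
- The members of Q, in time order, cycle through the points of B′.
- The remaining records occupy distinct integer points whose distance from A ∪ B exceeds its diameter.

Members of Q never coexist, so live records always occupy distinct points.

Each record of P coexists with s consecutive members of Q. Every pair in A′ × B′ is therefore live at some time. At that time, the nearest neighbor of the live member of Q belongs to P. It follows that the shortest reported edge from Q to P is a closest pair of A′ × B′.

There are at most 4N²/(as) = O(N² log N / W₁) runs. Each takes N^{o(1)}(W₁^{1−ε} + N) time, including its preparation. The total is at most N^{2−min{ε,γ}+o(1)}, contradicting Chen's theorem. □

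### C. The restriction on the spread

Static Euclidean algorithms need no bound on Δ [4, 5]. Online algorithms do, even without deletions.

**Theorem 5.** Assume OVH, and let coordinates be floating-point numbers with O(log N)-bit mantissas and exponents. For no ε > 0 can an algorithm process N insertions in ℝ^D, identifying the nearest earlier record of each, in time 2^{O(D)}N^{2−ε} for all D.

*Proof.* Let A and B = {b₁, …, b_M} be an instance of maximum inner product in Chen's dimension. A zero vector in B can be handled separately. Let U be the least power of two bounding all norms, and put K = 4U². Insert A, and then insert q_j = K^{M+1−j}b_j for j = 1, …, M. These points have the required representation.

Write ρ = K^{M+1−j}. Every point of A is within 2ρU of q_j. Every earlier q_i is at distance at least Kρ − ρU ≥ 3ρU. The nearest earlier record of q_j is therefore a point a ∈ A minimizing

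$$\|q_j-a\|^2=\|q_j\|^2-2\rho\,\langle a,b_j\rangle+\|a\|^2 .$$

Inner products are integers and 2ρ > U², so this point maximizes ⟨a,b_j⟩. At most 2M insertions thus solve the instance, contradicting Chen's theorem. □

## V. CONCLUSIONS AND FUTURE WORK

In doubling metrics with Δ ≥ 64n², the worst-case number of distances needed to maintain the exact neighbor graph is determined, up to a constant factor, by the load of the schedule. One online algorithm attains this bound on every schedule and also maintains exact LOF values. For fixed k, fixed dimension and polynomial spread, insertion-only streams and sliding windows take logarithmic amortized time per update.

The results have three limitations. First, the bounds are amortized. This is unavoidable with a distance oracle: the proof of Theorem 3(a), with only the last record in a positive group, forces that one insertion to evaluate a constant fraction of its distances to the database. Second, the constants are exponential in the doubling dimension, and we have not evaluated the algorithm experimentally. Third, Theorems 4 and 5 concern neighbors rather than scores, and growing rather than fixed dimension.

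In the plane, coordinates permit polylogarithmic neighbor searches under every schedule [7]. It remains open how the optimal cost depends on W in each fixed Euclidean dimension D ≥ 3. It would also be useful to know whether the optimal number of evaluations can be achieved with O(nk) space.
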